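# Collaborative Recommendation: What an Attacker's Knowledge Is Worth

Claude

*Autonomous unpublished manuscript*

A collaborative recommender is usually thought unable to protect a product once fake profiles outnumber genuine ones. We show that this belief depends on what the attacker knows. Suppose that the attacker has seen $m$ genuine profiles over a catalogue of $d$ products, and that the system holds many more. For a standard model of sparse ratings, we construct a neighbourhood selection rule that admits at most $(1+\varepsilon)m$ fake profiles and loses at most as many genuine ones. This holds even if the attacker submits $\exp(cd/m)$ profiles of its own design. The attacker is computationally unbounded, and the rule trusts only the customer being served. We also prove matching limits: $m$ fakes can always be made to pass, and $\exp(Cd/m)$ fakes defeat every recommender. Below this exponential scale, accuracy and stability are governed by the size of the attacker's *sample*, not by the size of its attack. The guarantee is derived from a general theorem that is not specific to ratings.

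Categories and Subject Descriptors: H.3.3 [**Information Search and Retrieval**]: Information Filtering

General Terms: Reliability, Security, Theory

Additional Key Words and Phrases: Collaborative recommendation, robustness, shilling, Sybil attacks

## 1. INTRODUCTION

Anyone who can open accounts on a recommender system can try to steer it. O'Mahony et al. [2004] began the analysis of this threat by asking how the damage, to both *accuracy* and *stability*, grows with the number of fake profiles. They took it as evident that sufficiently many fakes would control the system. They left three matters open: attacks that falsify every rating in a profile, a predictive theory of stability, and the design of more robust algorithms.

Their article also identifies a second resource. An attacker lies somewhere between ignorance and omniscience, and its position matters. In their experiments, randomly generated profiles achieved almost nothing, while profiles built from knowledge of the popular products did considerable harm. Their accuracy models treat one point on this scale, an attacker who knows the distribution of genuine profiles.

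Against that attacker, pessimism is justified. It can submit a second population as large as the first, and alike in every respect except its opinion of one product. Nothing then indicates which population is right. However, a distribution over thousands of products has to be learned from data. We ask how much damage is possible when the attacker has only $m$ genuine profiles to learn from, but can open accounts freely.

The answer is that its attack is worth $m$ profiles. For a community of $n\gg m$ like-minded customers and a catalogue of $d$ products, we prove the following.

- If the database holds at most $\exp(cd/m)$ profiles, the recommender can recover the community with $O(m)$ wrong inclusions and exclusions. The bound improves to $(1+\varepsilon)m$ of each when ratings are independent and the attacker has seen many ratings per product.
- These guarantees survive a leak of order $d$ arbitrary bits about the database.
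- When $m$ is well below $\sqrt d$, a rule that only compares pairs of profiles withstands $\exp(cd/m^2)$ fakes.
- No rule can exclude $m$ well-chosen fakes while keeping the community. With $\exp(Cd/m)$ fakes, an attacker can make the community statistically invisible.

Section 2 formalises attacks with limited knowledge. Section 3 presents the selection rules, their accuracy and related work. Section 4 treats stability and gives the matching attacks, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. KNOWLEDGE AND COLLABORATIVE RECOMMENDATION

Consider a publisher who obtains a hundred genuine profiles, fits a model to them, and uses it to generate a million more. Each fake may look entirely plausible. Yet all of them inherit the sampling error of the original hundred. An estimate of the community's taste made from $t$ genuine profiles keeps improving as $t$ grows, whereas one made from $t$ fakes stops improving near $t=100$.

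A recommender can therefore require *every* group of neighbours to be as informative as a genuine group of the same size. The difficulty is that it does not know the community's taste. The fakes may form many self-consistent populations, each larger than the real one. Its only reliable reference is one noisy profile, that of the *active* customer who is asking for a recommendation.

We now make the setting precise. A community has a taste $\theta$, drawn from a prior on a metric space $(\Theta,\mathsf{dist})$. Given $\theta$, its members' profiles are independent draws from a distribution $P_\theta$. The active customer has profile $X_0$, and $H=\{X_1,\dots,X_n\}$ is the set of *genuine* records in the database, with $n\ge3$. Records are distinct even when their contents agree.

The attacker's *knowledge* $K$, which includes its random coins, is independent of $(X_0,H)$ given $\theta$. We also allow it $b$ bits of *advice*. Formally, it prepares from $K$ a list of profiles $F_a$ for each $a\in\{0,1\}^b$. An accomplice who sees $\theta$, $K$ and $H$ then chooses $a$. Advice can represent rounded average ratings, popularity charts, or the answers to probing queries.

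The recommender receives $X_0$ and the records $H\cup F_a$ in random order. It knows $n$, $b$ and an upper bound $M$ on the number of records, but does not see $K$. We call the records outside $H$ *foreign*. Besides fakes, they may include customers from unrelated communities and members whose profiles the attacker has copied.

We measure knowledge by the attacker's chance of guessing the taste:
$$\gamma(\Delta)=\sup_{c(\cdot)}\ \Pr[\mathsf{dist}(c(K),\theta)\le\Delta].$$

A *filter* selects a set $S$ of records as the active customer's neighbourhood. We say that $S$ is **$t$-clean** if
$$|S\setminus H|<t\qquad\text{and}\qquad|H\setminus S|<t.$$
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and all maps are assumed measurable.

## 3. ACCURACY ANALYSIS

We first construct a filter under two general conditions, and then specialise it to sparse ratings.

### 3.1 A general filter

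The first condition says that a genuine profile prefers good guesses about the taste to bad ones. The second says that the taste can be estimated. Both refer only to genuine data, and must hold for every $\theta$.

**(C1)** There are a loss $\ell(c,x)$ and a constant $A\ge1$ such that, for $X\sim P_\theta$ and every $c\in\Theta$, the excess loss $\Lambda_c(X)=\ell(c,X)-\ell(\theta,X)$ satisfies
$$\mathbb E\,e^{-\Lambda_c(X)}\le e^{-\mathsf{dist}(c,\theta)^2},\qquad \mathbb E\,e^{\Lambda_c(X)}\le e^{A\,\mathsf{dist}(c,\theta)^2}.$$

**(C2)** For each $j\ge1$ there are an estimator $g_j$ and a radius $\rho_j$ such that, for $j$ independent draws from $P_\theta$,
$$\Pr[\mathsf{dist}(g_j(X_1,\dots,X_j),\theta)>\rho_j]\le M^{-2j}.$$

Put
$$k=\lfloor n/3\rfloor,\qquad r_0^2=A\rho_k^2+5\log M+b/k,\qquad r^2=Ar_0^2+3\log M.$$
A *$j$-tuple* is an ordered tuple of $j$ distinct records. The filter has four steps.

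1. **Split.** Assign each record to $\mathcal D_1$ or $\mathcal D_2$ by a fair coin. Form one candidate taste $g_k(T)$ for every $k$-tuple $T$ in $\mathcal D_1$. If there is none, return the empty set.
2. **Shortlist.** Draw a list $(c_1,\dots,c_M)$ of candidates, with repetitions allowed, with probability proportional to
$$\prod_{x\in\mathcal D_2}\ \sum_{l=1}^M e^{-\ell(c_l,x)}.$$
3. **Select.** Let $\hat\theta$ be a member of the list that minimises $\ell(\cdot,X_0)$.
4. **Admit.** Call a set of records *coherent* if every $j$-tuple $T$ in it, for every $j$, satisfies $\mathsf{dist}(g_j(T),\hat\theta)\le\rho_j+r$. Return a largest coherent subset $S$ of the database.

The shortlist is needed because one profile cannot safely choose among up to $M^k$ candidates: a bad candidate might fit it by chance. Step 2 explains the database as a mixture of $M$ communities. The foreign records are too few to occupy every place in that mixture, so one place is always available for the true taste.

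THEOREM 3.1 (GENERAL FILTER). *Assume (C1) and (C2). For every attack and every integer $t\ge1$, the set $S$ is $t$-clean except with probability at most*
$$\frac7M+2e^{-n/18}+2^bM^t\,\gamma(\rho_t+2r).$$

Appendix A gives the proof. Note that the filter does not depend on $t$, so it need not be told how much the attacker knows.

### 3.2 Sparse ratings

We use a model of taste communities of the kind used to analyse neighbourhood methods, e.g. Bresler et al. [2014]. The taste $\theta$ is uniform on $\Theta=[-\frac14,\frac14]^d$. A profile is a vector in $\{-1,0,1\}^d$, where $0$ means unrated.

Each customer has a personal offset $w\in[-\frac14,\frac14]^d$, drawn independently from a fixed distribution that satisfies
$$\mathbb E\,e^{\langle v,w\rangle}\le e^{\nu\|v\|^2}\qquad\text{for all }v.$$
The customer rates each product independently with probability $p$. Given $w$, the ratings are independent signs, and the rating of product $i$ has mean $\theta_i+w_i$. Offsets allow a customer's ratings to be correlated. We write $\kappa=1+p\nu$, so that $\kappa=1$ when there are no offsets.

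The attacker knows the model, $m$ independent profiles from $P_\theta$, and anything independent of this community's taste and profiles. We assume $pm\ge1$, which can be arranged by giving it more profiles.

THEOREM 3.2 (THE WORTH OF AN ATTACK). *In each of the following cases there is a filter that, against every attack, returns a $t$-clean neighbourhood except with probability at most $8/M+2e^{-n/18}$.*

*(a) The advice satisfies $b\le Bd$, and $t$ is an integer with*
$$t\ge Cm,\qquad n\ge6\kappa t,\qquad \log M\le\frac d{\kappa t},$$
*where $C$ depends only on $B$.*

*(b) There are no offsets, $t=\lceil(1+\varepsilon)m\rceil$ for some $\varepsilon\in(0,1)$, and*
$$pm\ge C,\qquad n\ge Cm,\qquad b\le\frac dC,\qquad \log M\le\frac d{Cm},$$
*where $C$ depends only on $\varepsilon$.*

Appendix B gives the proof. The fraction of fakes in the database may be exponentially close to one, and each of their ratings may be chosen maliciously. After filtering, their fraction is $O(m/n)$.

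This protects every product at once. Let $n_i$ be the number of records in $H$ that rate product $i$, and let $\bar x_i(S)$ be the average rating of that product among its raters in $S$.

COROLLARY 3.3 (ACCURACY). *If $S$ is $t$-clean, then every product with $n_i\ge t$ satisfies*
$$|\bar x_i(S)-\bar x_i(H)|\le 2t/n_i.\tag{1}$$
*Outside a further event of probability $\delta$, all such products satisfy*
$$|\bar x_i(S)-\theta_i|\le\sqrt{\frac{2\log(2d/\delta)}{n_i}}+\frac{2t}{n_i}.$$

PROOF. Suppose that $u$ genuine raters are lost and $v$ foreign raters are admitted. The uniform distributions on the two sets of raters are at total variation distance
$$1-\frac{n_i-u}{\max(n_i,\ n_i-u+v)}\le\frac{\max(u,v)}{n_i}.$$
This gives (1). The genuine ratings of product $i$ are independent signs with mean $\theta_i$, so Hoeffding's inequality and a union bound give the second claim. □

### 3.3 A fast filter

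The general filter takes exponential time. A much simpler rule suffices against an attacker who knows less.

First discard all records with more than $2pd$ ratings. Give each remaining record $z$ the score
$$\sigma(z)=\max_{z'\ne z}\ \langle z-X_0,\ z'-X_0\rangle,$$
where $z'$ ranges over the other remaining records. Keep those whose score is within $6pd/t$ of the smallest. This takes $O(M^2d)$ operations, and rejects a record for resembling another one too closely.

THEOREM 3.4 (FAST FILTER). *There is an absolute constant $C$ with the following property. Suppose that $b=0$, that $t\ge Cm$ is an integer, and that $\log M\le d/(36\kappa t^2)$. Then, except with probability at most $4/M$, the fast filter keeps all of $H$ and fewer than $t$ foreign records.*

### 3.4 Related work

The attacker's knowledge is a familiar dimension in empirical studies of shilling [Mobasher et al. 2007]. Excessive similarity among fakes has been used as a detection heuristic by Chirita et al. [2005], by Mehta et al. [2007] and, in federated learning, by Fung et al. [2020]. The fast filter uses their idea. Hurley et al. [2009] showed that attackers can disguise their profiles to evade detectors of this kind. Theorems 3.2 and 3.4 cover every disguise that can be computed from the attacker's knowledge.

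Earlier guarantees for recommenders take two main forms. Chen et al. [2016] and Jia et al. [2023] require the fakes to be few. Resnick and Sami [2007], Yu et al. [2009] and Van Roy and Yan [2010] allow many fakes, but control the loss accumulated or averaged over a sequence of recommendations, which leaves an individual product exposed. These results allow a better-informed attacker than ours. Limiting its knowledge lets us protect each product against an overwhelming majority.

Charikar et al. [2017] introduced learning from mostly untrusted data and a few trusted examples. Steps 1–3 follow their pattern of forming a list and then choosing from it. For Gaussian means with a fraction $\alpha$ of genuine data, the best error achievable with a list of size $\mathrm{poly}(1/\alpha)$ has order $\sqrt{\log(1/\alpha)}$ [Diakonikolas et al. 2018]. Chen et al. [2025] obtain higher accuracy from longer lists. These works estimate a parameter, whereas our theorems identify the genuine records themselves. Coherence is related to the resilience of Steinhardt et al. [2018], but is imposed on small subsets. Our analysis of Step 2 adapts the standard argument for tempered posteriors [Zhang 2006].

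The closest antecedent is *sample amplification* [Axelrod et al. 2020]. There, $m$ Gaussian samples in dimension $d$ can be passed off as $m+\Theta(m/\sqrt d)$ samples, and no more. The verifier knows the distribution and judges the submitted set as a whole. In our setting the attacker submits exponentially many profiles and needs only some of them to pass, while the verifier must learn the distribution from the contaminated database. Bara [2026] also studies the multiplication of reports without new evidence, and shows that the reports alone cannot always reveal it.

## 4. STABILITY ANALYSIS

### 4.1 Stability of prediction

O'Mahony et al. measure stability by the shift between the predictions made before and after an attack. Suppose that the recommender predicts $\bar x_i(S)$. Theorem 3.2 applies to the database both before and after the attack. When both neighbourhoods are $t$-clean, (1) bounds the shift by
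$$4t/n_i=O(m/n_i)$$
for every product with $n_i\ge t$. The same quantity bounds the power of any push or nuke attack. The number of fakes does not appear in it.

Other prediction rules can be used too. If inserting or deleting one neighbour changes a rule's output by at most $\beta$, then its output on $S$ is within $2t\beta$ of its output on $H$.

### 4.2 Attack strategies

Three attacks show the limits of any defence. The first replays the known profiles. The second uses them to cancel the evidence about one product. The third floods the database from a fitted model.

THEOREM 4.1 (MATCHING ATTACKS). *Consider the model of Section 3.2.*

*(a) There is an attack of size $m$, without advice, under which every filter satisfies*
$$\mathbb E|S\setminus H|=\frac mn\,\mathbb E|S\cap H|.$$

*(b) Suppose that there are no offsets and $b\ge\log_2(2n+1)$. Put $\alpha=\min\{\frac14,\frac m{2pn}\}$. There is an attack of size $m$ under which the laws of the database given $\theta_1=\alpha$ and given $\theta_1=-\alpha$ are within total variation distance $8pn/m^2$.*

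*(c) Let $0<\delta<1$ and*
$$M\ge2(n/\delta)^2\exp\!\left(\frac{2d}{\delta m}\right).$$
*There is an attack without advice under which the database is within total variation distance $2\delta$, jointly with $(\theta,X_0)$, of one containing only fakes. Given this database and the active customer's ratings of the other products, no recommender determines the sign of $\theta_1$ with probability above $\frac12+2\delta$.*

Appendix C gives the proof. Part (a) shows that the leading constant in Theorem 3.2(b) is optimal when $n\gg m$. Part (b) shows that the term of order $m/n_i$ in Corollary 3.3 is necessary when it dominates the sampling error.

For part (c), note that $\log n=O(d/m)$ in the range of Theorem 3.2. Suppose that $\kappa$ is bounded and $m\ll pn$, so that replaying the known profiles does little harm. The number of fakes needed to erase the community's opinion of a product is then
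$$\exp\big(\Theta(d/m)\big).$$

## 5. DISCUSSION

An attacker spends two resources, genuine data and fake accounts, and we have determined how they trade against each other. Each genuine profile buys about one place in the neighbourhood. Extra accounts add almost nothing until their number is exponential in $d/m$. One consequence for design is that keeping ratings private also protects the recommendations.

The results have limitations. They require the attacker to be uncertain about the taste, so they give no protection if a community's exact averages are published. They concern a community that can be recognised from one member's profile, and weaken as $\kappa$ grows. We have not evaluated the filters on real data.

Three questions remain open. We do not know whether an efficient filter attains the guarantee of Theorem 3.2 when $m\gg\sqrt d$. We have not determined the constant in the exponent of the critical attack size. Finally, it would be valuable to treat factor models in which the attacker's uncertainty lies in the correlations between products, and not in their averages.

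## A. PROOF OF THEOREM 3.1

Let $\mathcal E$ be the event that $\mathsf{dist}(g_j(T),\theta)\le\rho_j$ for every $j$ and every $j$-tuple $T$ in $H$. By (C2),
$$\Pr[\text{not }\mathcal E]\le\sum_{j\ge1}n^jM^{-2j}\le 2/M.$$

We may toss the coins of Step 1 in advance, one for each genuine record and one for each position in the foreign list. Write $H_1,H_2$ for the two parts of $H$. By Hoeffding's inequality, both have at least $k$ members except with probability $2e^{-n/18}$. Let $c^*$ be the candidate formed from the first $k$ members of $H_1$.

LEMMA A.1. *Condition on $\theta$, $K$, the coins and $H_1$. Suppose that $|H_1|,|H_2|\ge k$ and $\mathsf{dist}(c^*,\theta)\le\rho_k$. Then, except with probability $3/M$, the shortlist contains a candidate within $r_0$ of $\theta$.*

PROOF. The $h=|H_2|$ records in $H_2$ are still independent draws from $P_\theta$. Fix an advice string $a$. The candidates are now determined, and there are at most $M^k$ of them.

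Let $\mu_a$ be the distribution on lists that is proportional to
$$\prod_{x\in F_a\cap\mathcal D_2}\ \sum_l e^{-\ell(c_l,x)}.$$
Step 2 draws from $\mu_a$ reweighted by
$$W=\prod_{x\in H_2}\ \sum_l e^{-\Lambda_{c_l}(x)},$$
because the factors $e^{\ell(\theta,x)}$ do not depend on the list.

We first bound the normalising constant from below. Expanding the product that defines $\mu_a$ expresses it as a mixture of product distributions, one for each assignment of the foreign records to the $M$ places in the list. There are fewer than $M$ foreign records, so every assignment leaves a place empty. The candidate in an empty place is uniformly distributed. Hence the list contains $c^*$ with $\mu_a$-probability at least $M^{-k}$.

By (C1) and Markov's inequality,
$$\sum_{x\in H_2}\Lambda_{c^*}(x)\le Ah\rho_k^2+\log M$$
except with probability $1/M$. This event does not involve $a$. When it holds,
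$$\mathbb E_{\mu_a}W\ge M^{-k-1}e^{-Ah\rho_k^2}\qquad\text{for all }a.\tag{2}$$

Call a list *bad* if all its members are further than $r_0$ from $\theta$. For a fixed bad list, (C1) bounds the expectation of $W$ over $H_2$ by $M^he^{-hr_0^2}$. The distribution $\mu_a$ does not depend on $H_2$. Markov's inequality and a union bound over $a$ therefore show that, except with probability $1/M$,
$$\mathbb E_{\mu_a}[W\mathbf 1_{\rm bad}]\le2^bM^{h+1}e^{-hr_0^2}\qquad\text{for all }a.\tag{3}$$

Whichever $a$ the accomplice chooses, the probability of drawing a bad list is at most the ratio of (3) to (2). By the definition of $r_0$, this ratio is
$$2^be^{-hb/k}M^{k+2-4h}\le1/M,$$
since $h\ge k\ge1$. □

LEMMA A.2. *If the shortlist contains a candidate within $r_0$ of $\theta$, then $\mathsf{dist}(\hat\theta,\theta)\le r$ except with probability $2/M$.*

PROOF. Given $\theta$, the profile $X_0$ is independent of the list. By (C1), the good candidate has excess loss at most $Ar_0^2+\log M$, except with probability $1/M$. A candidate further than $r$ from $\theta$ has excess loss this small with probability at most $Me^{Ar_0^2-r^2}=M^{-2}$. There are at most $M$ such candidates. □

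The event $\mathcal E$ implies the hypothesis on $c^*$ in Lemma A.1. Thus, except with probability $7/M+2e^{-n/18}$, both $\mathcal E$ and $\mathsf{dist}(\hat\theta,\theta)\le r$ hold. The triangle inequality then shows that $H$ is coherent. Hence $|S|\ge n$, and so
$$|H\setminus S|\le|S\setminus H|.$$

Suppose that $S$ contains a $t$-tuple $T$ of foreign records. Coherence gives $\mathsf{dist}(g_t(T),\theta)\le\rho_t+2r$. But $T$ is specified by an advice string and $t$ positions in the corresponding list. For each of these at most $2^bM^t$ specifications, $g_t(T)$ is a function of $K$ alone. The probability that any of them is this close to $\theta$ is at most $2^bM^t\gamma(\rho_t+2r)$. □

## B. PROOFS OF THEOREMS 3.2 AND 3.4

We begin with a bound on the fluctuations of a profile. Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to each coordinate given $w$, and then average over $w$. This gives
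$$\mathbb E\,e^{\langle u,X-p\theta\rangle}\le e^{p\|u\|^2}\,\mathbb E\,e^{p\langle u,w\rangle}\le e^{\kappa p\|u\|^2}\qquad\text{if }\|u\|_\infty\le1.\tag{4}$$
Put $D=d/\kappa$, and define
$$\mathsf{dist}(c,\theta)^2=\frac{p\|c-\theta\|^2}{16\kappa},\qquad \ell(c,x)=\frac{p\|c\|^2-2\langle c,x\rangle}{8\kappa}.$$

LEMMA B.1. *Condition (C1) holds with $A=3$. If $pd\ge9\log M$, then (C2) holds with $\rho_j^2=D/j+2\log M$.*

PROOF. For $u=(c-\theta)/(4\kappa)$ we have
$$\Lambda_c(X)=2\,\mathsf{dist}(c,\theta)^2-\langle u,X-p\theta\rangle,\qquad \kappa p\|u\|^2=\mathsf{dist}(c,\theta)^2.$$
Thus (C1) follows from (4).

For (C2), start from $c_0=0$ and let $c_i$ be the Euclidean projection onto $\Theta$ of $((i-1)c_{i-1}+X_i/p)/i$. Take $g_j=c_j$. Write $\xi_i=X_i/p-\theta$ and $U_i=i^2\|c_i-\theta\|^2$. Projection does not increase the distance to $\theta$, so
$$U_i\le U_{i-1}+2(i-1)\langle c_{i-1}-\theta,\xi_i\rangle+\|\xi_i\|^2.$$

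Let $\lambda_i=p/(4\kappa(j+i))$. Then $\lambda_i+4\kappa\lambda_i^2/p\le\lambda_{i-1}$. Apply (4) with $u=2\lambda_i(i-1)(c_{i-1}-\theta)/p$, whose coordinates have absolute value at most one. We obtain
$$\mathbb E\big[e^{\lambda_i(U_i-\|\xi_i\|^2)}\mid X_1,\dots,X_{i-1}\big]\le e^{\lambda_{i-1}U_{i-1}}.$$
By iteration, $\exp(\lambda_jU_j-\sum_{i\le j}\lambda_i\|\xi_i\|^2)$ has expectation at most one. Since $\lambda_i\le2\lambda_j$, Markov's inequality gives
$$U_j\le2\sum_{i\le j}\|\xi_i\|^2+\frac{24\kappa j^2\log M}p$$
except with probability $M^{-3j}$.

By the Chernoff bound, the $j$ profiles contain at most $2jpd$ ratings, except with probability $e^{-jpd/3}\le M^{-3j}$. In that case $\sum_i\|\xi_i\|^2\le 4jd/p+jd/8\le5jd/p$. Multiplying the bound on $U_j$ by $p/(16\kappa j^2)$ gives $\mathsf{dist}(c_j,\theta)^2\le\rho_j^2$. The failure probability is at most $2M^{-3j}\le M^{-2j}$. □

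The next lemma limits the attacker's guesses. It uses the sum of maximised likelihoods of Shtarkov [1987].

LEMMA B.2. *For every guess $c(K)\in\mathbb R^d$ and every $u>0$,*
$$\Pr\big[pm\|c(K)-\theta\|^2\le ud\big]\le(200u)^{d/2}.$$

PROOF. Condition on the attacker's independent information, on the offsets of its $m$ profiles, and on which products they rate. Let $q_i$ be the number of ratings of product $i$, and $y_i$ the vector of their values. The likelihood factorises as $\prod_if_i(y_i\mid\theta_i)$.

Each rating has mean in $[-\frac12,\frac12]$, and so has Fisher information at most $4/3$. By the Cauchy–Schwarz inequality,
$$\sum_{y_i}\sup_{z}f_i(y_i\mid z)\le1+\int_{-1/4}^{1/4}\sum_{y_i}|\partial_zf_i(y_i\mid z)|\,dz\le1+\sqrt{q_i/3}.$$

For each outcome $y$, the guess succeeds when $\theta$ lies in a ball of squared radius $ud/(pm)$. Its volume is at most $(2\pi eu/(pm))^{d/2}$, and the prior density is $2^d$. Summing over $y$ bounds the conditional probability of success by
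$$2^d\left(\frac{2\pi eu}{pm}\right)^{d/2}\prod_i\big(1+\sqrt{q_i/3}\big).$$

The $q_i$ are independent with mean $pm\ge1$. Each factor in the product therefore has expectation at most $(1+3^{-1/2})\sqrt{pm}$. Finally, $8\pi e(1+3^{-1/2})^2<200$. □

### B.1 Proof of Theorem 3.2(a)

For $C\ge9$ we have $pd\ge d/m\ge9\log M$, so Lemma B.1 applies. Since $k\ge\kappa t$ and $\log M\le D/t$,
$$\rho_k^2\le\rho_t^2\le3D/t,\qquad b/k\le BD/t,\qquad r^2\le(45+3B)D/t.$$
Hence $(\rho_t+2r)^2\le9(45+3B)D/t$. By Lemma B.2,
$$\gamma(\rho_t+2r)\le(C'm/t)^{d/2},$$
where $C'$ depends only on $B$. Also $2^bM^t\le e^{(B+1)d}$. For $C$ large enough, the last term in Theorem 3.1 is therefore at most $e^{-d}\le1/M$. □

### B.2 Proof of Theorem 3.2(b)

To obtain the exact constant, we use a scale on which each rating has Fisher information one. Let $\phi=\arcsin$, and put
$$R(c,\theta)=\sum_i(\phi(c_i)-\phi(\theta_i))^2.$$
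On $\Theta$ we have $\|c-\theta\|^2\le R(c,\theta)\le\frac{16}{15}\|c-\theta\|^2$.

Redefine $\mathsf{dist}^2=pR/20$. The new distance is no larger than the old one, so Lemma B.1 remains valid, now with $A=4$. Fix $\eta=\varepsilon/4$.

*Estimates from genuine profiles.* From $j$ profiles, estimate each $\theta_i$ by the product's average rating, clipped to $[-\frac14,\frac14]$. Use $0$ if it has no rating. Call the result $\hat c$, and let
$$Z_i=pj\,(\phi(\hat c_i)-\phi(\theta_i))^2.$$
Given $\theta$, the $Z_i$ are independent and at most $pj$.

The number $q$ of ratings of product $i$ is below $pj/2$ with probability at most $e^{-pj/8}$. Together with Hoeffding's inequality for $q\ge pj/2$, this gives $\Pr[Z_i>z]\le3e^{-z/8}$ for all $z\ge0$.

Given $q\ge1$, the unclipped average has variance $(1-\theta_i^2)/q$, while $\phi'(\theta_i)^2=1/(1-\theta_i^2)$. Clipping only reduces the error, so Taylor's theorem gives
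$$\mathbb E[Z_i\mid q]\le pj\,\big(q^{-1}+O(q^{-3/2})\big).$$
Thus $\mathbb EZ_i\le1+\eta/2$ once $pj$ is large, uniformly in $\theta_i$. By the tail bound, there is then a $\lambda=\lambda(\eta)>0$ with $\mathbb Ee^{\lambda Z_i}\le e^{\lambda(1+\eta)}$.

Markov's inequality applied to $\exp(\lambda\sum_iZ_i)$ shows that $\hat c$ satisfies (C2) with
$$\rho_j^2=\frac{(1+\eta)d}{20j}+\frac{\log M}{10\lambda}.\tag{5}$$
We use this estimator whenever $pj$ is large enough, and that of Lemma B.1 otherwise.

*The attacker's guesses.* Given $K$, the coordinates of $\theta$ are independent, and their posteriors are determined by independent, identically distributed data. For any guess $c(K)$ and any $s>0$, it follows that
$$\Pr[pm\,R(c(K),\theta)\le(1-\eta)d]\le\big(e^{s(1-\eta)}L\big)^d,$$
where
$$L=\mathbb E\,\sup_z\ \mathbb E\big[e^{-spm(\phi(\theta_1)-z)^2}\mid K\big].$$

We apply the Bernstein–von Mises theorem [van der Vaart 1998, Theorem 10.1] to the parameter $\phi(\theta_1)$. Its Fisher information is one, and its prior density is positive and continuous in the interior of its range. For each interior true value, the theorem states that the posterior law of $\sqrt q\,\phi(\theta_1)$ after $q$ ratings approaches a normal law with variance one and a data-dependent mean. The convergence is in total variation, in probability.

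The attacker's count satisfies $q/(pm)\to1$ in probability as $pm\to\infty$. By bounded convergence, $L\to(1+2s)^{-1/2}$. Choose $s$ so that $1+2s=1/(1-\eta)$. Then $e^{s(1-\eta)}L$ tends to $(e^\eta(1-\eta))^{1/2}<1$. Hence there is a $\zeta=\zeta(\eta)>0$ such that, for large $pm$,
$$\gamma(\Delta)\le e^{-\zeta d}\qquad\text{whenever }20m\Delta^2\le(1-\eta)d.\tag{6}$$

*Conclusion.* The hypotheses give $r^2=O_\eta(d/(Cm))$. By (5),
$$20m(\rho_t+2r)^2\le\left(\frac{1+\eta}{1+\varepsilon}+O_\eta(C^{-1/2})\right)d\le(1-\eta)d$$
for large $C$. Also $2^bM^t\le e^{3d/C}$. By (6), the last term in Theorem 3.1 is at most $e^{(3/C-\zeta)d}$, which is at most $1/M$ when $C\ge4/\zeta$. □

### B.3 Proof of Theorem 3.4

Put $\tau=pd/t$ and write $\tilde z=z-p\theta$. Since $pd\ge36\log M$, all genuine records survive the length test, except with probability $ne^{-pd/3}\le1/M$. Every surviving record satisfies $\|\tilde z\|^2\le3pd$ and $\|\tilde z\|_\infty\le5/4$.

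Let $X$ belong to $H\cup\{X_0\}$, and let $z$ be any other record. As there is no advice, they are independent given $\theta$. If $z$ survives, (4) with $u=\pm\tilde z/(6\kappa pt)$ gives
$$\Pr\big[|\langle\tilde X,\tilde z\rangle|>\tau\mid\theta,z\big]\le2e^{-d/(12\kappa t^2)}\le2M^{-3}.$$
There are at most $M^2$ such pairs. Except with probability $2/M$, all these inner products therefore have absolute value at most $\tau$.

On this event, $\langle z-X_0,z'-X_0\rangle$ is within $2\tau$ of $\|\tilde X_0\|^2+\langle\tilde z,\tilde z'\rangle$. Every genuine record has score at most $\|\tilde X_0\|^2+3\tau$. Every record has score at least $\|\tilde X_0\|^2-3\tau$, because it can be paired with a genuine one.

It follows that all of $H$ is kept, and that every kept record has score at most $\|\tilde X_0\|^2+9\tau$. Any two kept records thus satisfy $\langle\tilde z,\tilde z'\rangle\le11\tau$. If $t$ foreign records are kept, their mean $\bar z$ satisfies
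$$\|\bar z-p\theta\|^2\le\frac{3pd}t+11\tau=\frac{14pd}t.$$
Apply Lemma B.2 to the guess $\bar z/p$, with $u=14m/t$, and take a union bound over tuples. The probability of this event is at most $M^t(2800m/t)^{d/2}$. Since $M^t\le e^d$, this is at most $1/M$ for large $C$. □

## C. PROOF OF THEOREM 4.1

(a) The attacker submits its $m$ profiles unchanged. Given $\theta$ and $X_0$, the $n+m$ records are independent and identically distributed. After shuffling, the set of foreign positions is uniform and independent of everything the filter sees. The identity follows.

(b) Let $V$ be the sum of the genuine ratings of product 1, and let the advice reveal $V$. The attacker submits its $m$ profiles, giving each a rating of $\pm1$ for product 1. If $|V|\le m$, it chooses these ratings so that the sum over the database is $0$ or $1$, according to parity.

On this event, the first column is a random arrangement of values determined by $n_1$, whose law does not depend on $\theta_1$. The other columns are independent of it and of $\theta_1$. The database therefore agrees, whenever $|V|\le m$, with a random database whose law does not depend on $\theta_1$.

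For $\theta_1=\pm\alpha$ we have $|\mathbb EV|\le m/2$ and $\operatorname{Var}V\le pn$. By Chebyshev's inequality, each of the two laws is within $4pn/m^2$ of that common law.

(c) The attacker sets $c_1=-\frac14$. For $i\ge2$, it lets $c_i$ be the sum of its known ratings of product $i$, divided by $pm$ and clipped to $[-\frac14,\frac14]$. It then submits $M-n$ independent profiles from $P_c$.

Each of the estimated coordinates has mean squared error at most $1/(pm)$. Except with probability $\delta$, therefore,
$$p\|c-\theta\|^2\le\frac d{\delta m}+\frac14.$$
Fix such $\theta$ and $K$. Let $\chi$ be the chi-squared divergence of $P_\theta$ from $P_c$. For a given offset, one plus this divergence is a product whose $i$th factor is
$$1+\frac{p(\theta_i-c_i)^2}{1-(c_i+w_i)^2}\le1+\tfrac43\,p(\theta_i-c_i)^2.$$
Averaging both distributions over the offset cannot increase the divergence. Hence
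$$1+\chi\le\exp\big(\tfrac43p\|c-\theta\|^2\big)\le2e^{2d/(\delta m)},$$
and so $n^2\chi/M\le\delta^2$.

The density of the shuffled database with respect to $P_c^{\otimes M}$ is the average, over all $n$-element sets $I$ of positions, of $\prod_{j\in I}(dP_\theta/dP_c)(x_j)$. For independent uniform sets $I$ and $I'$, its second moment is
$$\mathbb E(1+\chi)^{|I\cap I'|}=\sum_j\chi^j\,\mathbb E\binom{|I\cap I'|}j\le\sum_j\chi^j\binom nj\Big(\frac nM\Big)^j\le e^{n^2\chi/M}.$$
The total variation distance from $P_c^{\otimes M}$ is thus at most $\frac12(e^{\delta^2}-1)^{1/2}\le\delta$. Adding the exceptional probability gives $2\delta$. Including $X_0$ changes nothing, since it is independent of either database given $\theta$ and $K$.

Finally, the wholly fake database and the active customer's ratings of products $2,\dots,d$ are jointly independent of $\theta_1$. Any rule based on them finds the sign of $\theta_1$ with probability one half. □
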